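# Proving Differential Privacy with Many Shadow Executions

Claude

*Autonomous unpublished manuscript*

## Abstract

ShadowDP (Wang et al., PLDI 2019) proves pure differential privacy by running a program next to two executions on an adjacent input, one aligned and one shadow, and bounding a cost variable. We extend its privacy theorem to any countable number of executions, which may copy one another at every sampling command. The extended theorem covers $(\epsilon,\delta)$-differential privacy, continuous or discrete noise, and nontermination. For programs with countably many outputs, and with arbitrary measurable annotations, its condition is necessary as well as sufficient.

The extension needs a new check, because the original theorem is false as stated. A one-shadow proof of cost $\epsilon$, with piecewise constant shifts and at most $n$ samples, guarantees $\epsilon+\ln n$, and the term $\ln n$ is optimal. One more assertion restores $\epsilon$. We also show that every further shadow adds power. For Noisy Top-$k$ on $n\ge k+2$ queries with continuous Laplace noise of scale $r$, $k+1$ executions certify the known bound $2k/r$. Under ShadowDP's cost accounting, any bound certified by $w\le k$ executions is $\Omega((n-k)^{1/\lceil w/2\rceil}/r)$, and for $w=k$ this exponent is exact.

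## 1 Introduction

Proofs of differential privacy are easy to get wrong [10], and many tools have been built to check them. One family of tools reduces privacy to a bound on a cost variable in a non-probabilistic program [3, 15]. Wang et al. [13] extended this approach with *shadow execution*, which lets a proof abandon the alignment built so far and restart from a copy that has spent nothing. Their Privacy Theorem states that a well-typed program with cost at most $\epsilon$ is $\epsilon$-differentially private. The later tool CheckDP [12] derives its soundness from that theorem.

More expressive methods exist. Some fix the output before choosing an alignment [4, 7], and one obtains completeness from a dedicated probabilistic logic [2]. To our knowledge, the reach of shadow execution itself has not been determined: which private programs it can verify, and how many shadows they need.

We study these questions through *certificates*, which run several executions, called tracks, on the adjacent input. Our contributions are:

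1. A privacy theorem for any countable number of tracks. It yields $(\epsilon,\delta)$-differential privacy, and tracks need not share the control flow or the number of samples of the original (Section 5).
2. A converse for countable output sets: certificates with measurable annotations attain the exact privacy parameters. One track per output suffices, and some programs need that many (Section 5).
3. A counterexample to the Privacy Theorem of [13] (Section 2.3), the optimal correction in terms of the number of samples, and an assertion that removes the correction. For continuous noise, the last two assume piecewise constant shifts (Section 6.1).
4. A strict hierarchy. Under the cost accounting of [13], Noisy Top-$k$ has a bound independent of the number of queries exactly when there are at least $k+1$ tracks. For Top-2, three tracks certify $4/r$, while ShadowDP's two cannot go below $\lfloor (n-2)/2\rfloor/r$ (Section 6.2).

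## 2 Preliminaries and Illustrating Examples

### 2.1 Differential Privacy

For adjacent inputs $a,a'$, let $\mu,\mu'$ be the output sub-distributions of a program. The program is **$(\epsilon,\delta)$-differentially private** if
$$\mu(E)\le e^\epsilon\mu'(E)+\delta$$
for all adjacent pairs and all measurable sets $E$ of outputs. We omit $\delta$ when it is zero.

The distribution $\mathrm{Lap}\ r$ has density proportional to $e^{-|\eta|/r}$, on either $\mathbb R$ or $\mathbb Z$.

### 2.2 Shadow Execution

ShadowDP follows the original execution on $a$ with two executions on $a'$. The shadow $\dagger$ reuses every sample. The aligned execution $\circ$ must produce the original output.

At the annotated command $\eta:=\mathrm{Lap}\ r,\ S,\ \Delta$, the selector $S\in\{\circ,\dagger\}$ says which of the two the aligned execution continues from. That execution then takes the sample $\eta+\Delta$, and the cost becomes
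$$v_\epsilon:=(S=\dagger\ ?\ 0:v_\epsilon)+|\Delta|/r.$$
The type system checks that $\eta\mapsto\eta+\Delta$ is injective. It places no condition on $S$.

### 2.3 A Program That ShadowDP Wrongly Accepts

Let $x\in\{1,2\}$, with the two values adjacent. Both distances of $x$ are $3-2x$.

```
η1 := Lap 10,  ∘,  3 − 2x;
η2 := Lap 10,  (1 ≤ η1 ∧ η1 < 2) ? ∘ : †,  0;
out := 0;
if (0 ≤ η1 ∧ η1 < x) then out := 1 else skip;
return out
```

Each shift is independent of its own sample, so both injectivity checks pass. The assertion that the aligned execution takes the original branch also holds:

- If $\eta_1\notin[1,2)$, the shadow is selected, and the branch does not depend on $x$.
- If $\eta_1\in[1,2)$ and $x=2$, the aligned sample lies in $[0,1)$, and both executions return 1.
- If $\eta_1\in[1,2)$ and $x=1$, the aligned sample lies in $[2,3)$, and both return 0.

The output has aligned distance 0, and $v_\epsilon\le0.1$. The Privacy Theorem of [13] therefore declares the program $0.1$-differentially private. However, for both continuous and discrete noise,
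$$\frac{\Pr[\mathrm{out}=1\mid x=2]}{\Pr[\mathrm{out}=1\mid x=1]}=1+e^{-0.1}>e^{0.64}.$$
The step of [13] that fails is its Injectivity Lemma. For $x=2$, the selector sends both $[0,1)$ and $[1,2)$ onto $[0,1)$.

### 2.4 The Noisy Top-$k$ Algorithm

On input $q\in\mathbb R^n$, Noisy Top-$k$ draws continuous samples $\eta_1,\dots,\eta_n$ from $\mathrm{Lap}\ r$, in order. It returns the set of the $k$ indices with the largest values $x_i=q_i+\eta_i$, breaking ties by index. Inputs are adjacent if $|q_i-q_i'|\le1$ for all $i$.

An execution on $q'$ **pays** for index $i$ if it uses the sample $\eta_i+1+q_i-q_i'$. This shift is at most 2, and the noisy value becomes $x_i+1$. If the execution reuses $\eta_i$, its noisy value is at most $x_i+1$. Hence:

> $(\star)$ An execution that pays for the $j$ best indices so far, and pays or reuses the sample at each other index, has the same $j$ best indices as the original.

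When fewer than $j$ indices have been seen, "the $j$ best" means all of them.

### 2.5 Approach Overview

To verify Noisy Top-$k$, we keep tracks $0,\dots,k$, where track $j$ has paid for exactly the $j$ best indices. If the new index enters the $j$ best, track $j$ continues from the old track $j-1$ and pays. Otherwise it continues from itself and reuses the sample.

This scheme avoids the collision of Section 2.3. By $(\star)$, track $j$ can tell from its own samples which parent it came from. In general, we ask each track to *decode* the choice that produced it. Decoding with certainty is free, and a track that gives the true choice probability $\beta$ is charged $\ln(1/\beta)$.

## 3 Programs and Semantics

Samples lie in $\mathbb R$ or in $\mathbb Z$; in the second case integrals are sums. Outputs lie in a standard Borel space $O$. All functions are assumed measurable.

A program is deterministic between sampling commands. Its state on a fixed input is therefore determined by its **history**, the finite sequence $h$ of samples drawn so far. On input $a$, we write:

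- $p(\cdot\mid h)$ for the density of the next sample;
- $\mathrm{out}(h)$ for the returned value if the program halts using a prefix of $h$, and $\mathrm{out}(h)=\bot$ otherwise.

A run that halts, or loops forever without sampling, goes on drawing ignored samples from one fixed density. Every run thus has a history $H_t$ of each length $t$. Let $\mathrm{Out}$ be the eventual value of $\mathrm{out}(H_t)$, so that $\mu(E)=\Pr[\mathrm{Out}\in E]$ for $E\subseteq O$. Primed symbols refer to input $a'$.

## 4 Certificates

### 4.1 Sampling Rule

Fix an adjacent pair $(a,a')$. A **certificate** has a countable set of tracks, whose size is its **width**. After step $t$, track $j$ holds a history $H^j_t$ for input $a'$ and a cost $v_j(t)$. Initially histories are empty and costs are 0.

The *past* at step $t$ consists of everything drawn in earlier steps. The original execution draws $\eta$ from $p=p(\cdot\mid H_{t-1})$. Then all tracks $j$ perform the following operations simultaneously.

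**Select.** Compute a label $\ell$ from the past and $\eta$. Labels range over a countable set, and each label names a parent track $i$. Put $h=H^i_{t-1}$ and $p'=p'(\cdot\mid h)$.

**Align.** Produce a sample $y$ and a charge $c$ by one of two rules. The rule and its functions are determined by the past and $\ell$.

- *Shift.* Set $y=\phi(\eta)$. On the set of $\eta$ with label $\ell$, the map $\phi$ must be injective and $\phi(\eta)-\eta$ must take countably many values. The charge satisfies
$$c\ge\ln\frac{p(\eta)}{p'(y)}.$$
- *Resample.* Draw $y$ from a density $f$ with fresh randomness. For a function $b\ge0$ with $\int b\le1$, the charge satisfies
$$c\ge\ln\frac{p(\eta)f(y)}{p'(y)\,b(\eta)}.$$

**Decode.** Set $H^j_t=hy$ and
$$v_j(t)=v_i(t-1)+c+\ln\frac1{\beta_j(\ell\mid hy)}.$$
The decoder $\beta_j(\cdot\mid hy)$ is a probability distribution on labels. It may depend on $(a,a')$ and the new history $hy$, and on nothing else.

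A zero denominator gives the value $+\infty$. The numerators are almost surely positive. When $p$ and $p'$ are both $\mathrm{Lap}\ r$, the Shift rule allows the usual charge $|y-\eta|/r$.

### 4.2 Final Cost

A certificate also names a track $J(o)$ for each output $o$. On a halting run, let $J=J(\mathrm{Out})$. The **final cost** is
$$K=\limsup_{t\to\infty}v_J(t)$$
if $\mathrm{out}'(H^J_t)=\mathrm{Out}$ for all large $t$, and $K=+\infty$ otherwise. The limit allows a track to run longer than the original. If the tracks stop with the original, $K$ is just the cost at the return statement.

### 4.3 Target Program

A certificate of width $w$ is a program over $w+1$ copies of the state. Replacing its draws by `havoc` over their supports gives a non-probabilistic program, as in [13, 15]. If $K\le\epsilon$ on every execution of that program in which the original halts, then $K\le\epsilon$ almost surely on halting runs. This is the hypothesis needed below for pure differential privacy.

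## 5 Soundness and Completeness

We first bound one step, then one track, and then the output distribution. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

**Lemma 1 (One Step).** *Fix a step, a track and a label $\ell$. For every $G\ge0$, possibly depending on the past,*
$$\mathbb E\big[e^{-c}G(y);\ \text{label}=\ell\ \big|\ \text{past}\big]\le\int p'(y)G(y)\,dy.$$

*Proof.* Let $D$ be the set of $\eta$ with label $\ell$. For Shift, the left side is at most $\int_Dp'(\phi(\eta))G(\phi(\eta))\,d\eta$. Split $D$ into countably many sets on which $\phi$ is a translation. Their images are disjoint because $\phi$ is injective, so translation invariance gives the bound.

For Resample, the left side is at most $\iint b(\eta)p'(y)G(y)\,d\eta\,dy$, and $\int b\le1$. ∎

The next lemma takes the place of the Injectivity Lemma of [13].

**Lemma 2 (Track Invariant).** *For every track $j$, time $t$ and function $\psi\ge0$,*
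$$\mathbb E\big[e^{-v_j(t)}\psi(H^j_t)\big]\le\mathbb E\big[\psi(H'_t)\big].$$

*Proof.* We use induction on $t$, for all tracks at once. The case $t=0$ is an equality. For a label $\ell$ with parent $i$, define
$$\psi_\ell(h)=\int p'(y\mid h)\,\beta_j(\ell\mid hy)\,\psi(hy)\,dy.$$
The parent's history and cost belong to the past. Lemma 1 and then the induction hypothesis give
$$
\begin{aligned}
\mathbb E\big[e^{-v_j(t)}\psi(H^j_t);\ \text{label}=\ell\big]
&\le\mathbb E\big[e^{-v_i(t-1)}\psi_\ell(H^i_{t-1})\big]\\
&\le\mathbb E\big[\psi_\ell(H'_{t-1})\big]
=\mathbb E\big[\beta_j(\ell\mid H'_t)\,\psi(H'_t)\big].
\end{aligned}
$$
Sum over $\ell$. ∎

**Theorem 1 (Soundness).** *For every certificate and every measurable $E\subseteq O$,*
$$\mathbb E\big[e^{-K};\ \mathrm{Out}\in E\big]\le\mu'(E).$$

*Proof.* The sets $E_j=\{o\in E:J(o)=j\}$ partition $E$. On the event $\mathrm{Out}\in E$, the definition of $K$ gives
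$$e^{-K}\le\liminf_t\sum_je^{-v_j(t)}\,\mathbf 1\{\mathrm{out}'(H^j_t)\in E_j\}.$$
By Lemma 2, the sum has expectation at most $\sum_j\Pr[\mathrm{out}'(H'_t)\in E_j]\le\mu'(E)$. Apply Fatou's lemma. ∎

**Lemma 3 (Exact Certificate).** *If $O$ is countable, every pair $(a,a')$ has a certificate of width $|O|$ such that, almost surely on halting runs,*
$$K=\ln\frac{\mu(\mathrm{Out})}{\mu'(\mathrm{Out})}.$$

*Proof.* Use one track for each $o\in O$, with $J(o)=o$. Each track has a single label and is its own parent. If $\mu(o)\mu'(o)=0$, let the track reuse the samples and charge $+\infty$. This is correct, since either $o$ almost surely does not occur or the required value is $+\infty$.

Otherwise, let $u(h)$ and $u'(h)$ be the probabilities of eventually returning $o$ from history $h$, on $a$ and on $a'$. With $h$ the track's history, use Resample with the smallest allowed charge and
$$f(y)=\frac{p'(y\mid h)\,u'(hy)}{u'(h)},\qquad b(\eta)=\frac{p(\eta\mid H_{t-1})\,u(H_{t-1}\eta)}{u(H_{t-1})}.$$
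Take $b=0$ if its denominator vanishes. By induction, $u'(h)>0$ almost surely. The law of total probability gives $\int f=1$ and $\int b\le1$.

The track is distributed as a run on $a'$ conditioned to return $o$, so it returns $o$ almost surely. On the event $\mathrm{Out}=o$, almost surely $u(H_t)>0$ for all $t$, and the charges telescope:
$$v_o(t)=\ln\frac{\mu(o)}{\mu'(o)}+\ln\frac{u'(H^o_t)}{u(H_t)}.$$
The last term is 0 once both executions have halted. ∎

We can now state the main theorem.

**Theorem 2 (Privacy).**

*(a) A program is $(\epsilon,\delta)$-differentially private if every adjacent pair has a certificate with*
$$\mathbb E\big[(1-e^{\epsilon-K})_+;\ \mathrm{Out}\ne\bot\big]\le\delta.\tag{1}$$
*In particular, $K\le\epsilon$ almost surely on halting runs implies $\epsilon$-differential privacy.*

*(b) If $O$ is countable, the converse holds, with certificates of width $|O|$.*

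*(c) For every finite $N$, some $0$-differentially private program with $N$ outputs needs width $N$ for $K$ to be almost surely finite. For some $0$-differentially private program with real outputs, no countable width suffices.*

*Proof.* (a) By Theorem 1,
$$\mu(E)-e^\epsilon\mu'(E)\le\mathbb E[1-e^{\epsilon-K};\ \mathrm{Out}\in E]\le\delta.$$

(b) For the certificate of Lemma 3, the left side of (1) is $\sum_o(\mu(o)-e^\epsilon\mu'(o))_+$. This equals $\mu(E)-e^\epsilon\mu'(E)$ for $E=\{o:\mu(o)>e^\epsilon\mu'(o)\}$, so it is at most $\delta$.

(c) Draw continuous samples $\eta_1,\eta_2$ from $\mathrm{Lap}\ 1$, and let $U$ sort a sample into $N$ equally likely classes. Return $U(\eta_2)$ on input $a$ and $U(\eta_1)$ on input $a'$. The output distributions are equal.

After step 1, the $w$ tracks and all their descendants are committed to at most $w$ outputs. Since $\eta_2$ is independent of that step, $\Pr[K=\infty]\ge1-w/N$. If $U$ is instead the identity, $\eta_2$ almost surely avoids the countably many committed outputs. ∎

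Part (b) is a relative completeness result. Its annotations are measurable functions, and we do not claim that they can be computed.

## 6 Case Studies

### 6.1 One-Shadow Proofs

A **one-shadow proof with bound $\epsilon$** consists of the two executions of Section 2.2, subject to these conditions for every adjacent pair:

- Both reach the same sampling commands as the original. A shadow that is never selected may be omitted.
- Given the past, $\eta\mapsto\eta+\Delta$ is injective, and $\Delta$ is piecewise constant, meaning that it takes countably many values.
- When the original halts, the aligned execution halts with the same output, and $v_\epsilon\le\epsilon$.

For discrete noise, this is what the type system of [13] is designed to establish; we do not re-verify its tracking of distances. For continuous noise, the restriction on $\Delta$ excludes maps that compress volume.

Call the proof **reversible** if the value of each selector is a function of $(a,a')$ and the aligned history just after the sampling command. For a selector that tests program variables, it suffices to assert that the test has the same value in the aligned execution as in the original.

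**Theorem 3 (One Shadow).** *Suppose a program has a one-shadow proof with bound $\epsilon$, and let $n\ge1$.*

*(a) If the proof is reversible, the program is $\epsilon$-differentially private.*

*(b) If on every input the program draws more than $n$ samples with probability at most $\delta$, it is $(\epsilon+\ln n,\delta)$-differentially private.*

*(c) For each $n\ge2$, the term $\ln n$ in (b) cannot be replaced by a smaller number, even when $\delta=0$.*

*Proof.* View the two executions as tracks, with the selector as the label of $\circ$ and with $J=\circ$. The shadow has charge 0, and the aligned track has charge $|\Delta|/r$. After the original halts, $\circ$ extends itself by $\eta$ at no charge. Its decoder answers $\circ$ whenever its history had already halted before the current step.

(a) Decode the selector with certainty. Then $K=v_\epsilon\le\epsilon$, and Theorem 2 applies.

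(b) At step $t$, before halting, use $\beta(\dagger)=1/t$ and $\beta(\circ)=1-1/t$. The two histories are equal before step 1, so we may take the first label to be $\dagger$. Consider a run with $T\ge1$ samples whose last label $\dagger$ occurs at step $\tau$. Then
$$K=v_\epsilon+\ln\tau+\sum_{t=\tau+1}^T\ln\frac t{t-1}=v_\epsilon+\ln T.$$
A run without samples has $K=0$. So $K>\epsilon+\ln n$ has probability at most $\delta$, and Theorem 2 applies.

(c) Let $x\in\{1,2\}$, and draw $\eta_1,\dots,\eta_n$ from $\mathrm{Lap}\ r$. For $1\le\tau\le n$, define
$$A_\tau=\{\eta_i\in[0,1)\text{ for }i<\tau,\ \ \eta_i\in[1,2)\text{ for }\tau\le i<n\},$$
and let $A=A_1\cup\dots\cup A_{n-1}$. The program returns 1 on $A_n$, and also on $A$ when $x=2$. Otherwise it returns 0.

Shift the first $n-1$ samples by $3-2x$ and the last by 0. At a step $1<i<n$, select $\dagger$ exactly when $\eta_{i-1}<1$. At step $n$, select $\dagger$ exactly when $A$ fails.

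Outside $A$, the aligned samples equal the original ones, and the output does not depend on $x$. On $A_\tau$ with $\tau<n$, exactly the samples $\tau,\dots,n-1$ are shifted. For $x=2$ the result lies in $A_n$, and both outputs are 1. For $x=1$ it lies in no $A_\sigma$, and both outputs are 0.

This is a one-shadow proof with bound $(n-1)/r$. The probabilities of output 1 on the two inputs have ratio $\sum_{j=0}^{n-1}e^{-j/r}$. As $r\to\infty$, the bound tends to 0 and the ratio tends to $n$. ∎

The defect does not affect the case studies of [13]. Only Report Noisy Max selects the shadow. Its selector is a branch condition that the transformed program already asserts in the aligned execution, so that proof is reversible.

### 6.2 Noisy Top-$k$

Call a certificate for Noisy Top-$k$ **standard** if every charge satisfies $c\ge|y-\eta|/r$, as in [13]. A class of certificates **certifies** $\epsilon$ if every adjacent pair has a certificate in the class with $K\le\epsilon$ almost surely.

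**Theorem 4 (Hierarchy).** *Consider Noisy Top-$k$ with $n\ge k+2$, and let $m=\lfloor(n-k)/2\rfloor$.*

*(a) Standard certificates of width $k+1$ certify $2k/r$.*

*(b) Let $w\le k$ and $L=2(m/2)^{1/\lceil w/2\rceil}$. Standard certificates of width $w$ certify no $\epsilon<L/r$. As $r\to0$ with $n$ fixed, arbitrary certificates of width $w$ certify no $\epsilon<(L-o(1))/r$.*

*(c) Standard certificates of width $k$ certify $O\big(k\,n^{1/\lceil k/2\rceil}(1/r+\log n)\big)$, with an absolute constant.*

*Proof.* For (a), use the tracks of Section 2.5 with $J=k$. The label of track $j$ says whether the new index is among the $j$ best. Given the label, the shift is constant. By $(\star)$, the label can be decoded with certainty. Track $k$ has the correct output and has made $k$ payments, each costing at most $2/r$.

Parts (b) and (c) are proved in Appendices A and B. ∎

The proof of the first bound in (b) uses neither injectivity nor decoding. It therefore also applies to the variable $v_\epsilon$ of any one-shadow proof, reversible or not. For $k\ge2$, such a proof cannot go below $m/r$, whereas aligning all $n$ noisy values already gives $n/r$. The case $w=k=1$ shows that, under this accounting, Report Noisy Max needs its shadow.

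## 7 Related Work

**Randomness alignment.** The cost variable and the non-probabilistic target come from Barthe et al. [3] and LightDP [15]. Shadows and selectors are due to Wang et al. [13], and CheckDP [12] synthesizes their annotations. Ding et al. [7] give a sufficient condition for pure privacy based on one acyclic alignment per output. It assumes almost sure termination and that the output determines the number of samples. They prove the bound $2k/r$ for Noisy Top-$k$, even with gaps released. The new part of Theorem 4 is the number of tracks this bound requires and the price of having fewer.

**Couplings and program logics.** The pointwise principle of Barthe et al. [4], automated in [1], treats each output separately. Lemma 3 runs this idea for all outputs in parallel and conditions each track by Doob's $h$-transform. Proofs that fix the output first are not subject to our lower bounds, which concern tracks built without knowledge of future samples. The logic eRHL [2] is complete for differential privacy of almost surely terminating programs, and SuperDP [5] gives a complete rule for refuting pure privacy. Both reason about expectations in the program. Our converse concerns the cost of a forward simulation and needs no termination assumption.

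**Other sources.** Lemma 2 is a one-sided form of proper weighting in importance sampling. The functions $b$ and $\beta$ play the roles of backward kernels [6] and of multiple importance sampling weights [11], which Lin et al. [9] combine with shift maps. The reversibility assertion resembles the exit assertions of reversible languages [14], and the weights $1/t$ are those of reservoir sampling. The trade-off in Theorem 4 is similar in spirit to checkpointing bounds [8].

## 8 Conclusions and Future Work

With decoding, shadow execution is sound for any countable number of tracks. With resampling and measurable annotations, it is also complete for countable output sets. Under the usual cost accounting, Noisy Top-$k$ separates width $k$ from width $k+1$ by a factor polynomial in the number of queries.

We have not determined the exact exponent for $2<w<k$, or whether the lower bound holds for arbitrary certificates at a fixed noise scale. We have also not implemented the rules. Adding tracks and decoders to the templates of [12] is a natural next step.

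## Appendix A. Proof of Theorem 4(b)

Take $q=0$. For $u\le m$, let $q'_{2u-1}=1$ and $q'_{2u}=-1$, and let the other entries of $q'$ be 0. A history $y$ **inverts** the pair $(2u-1,2u)$ if $y_{2u}-y_{2u-1}\ge2$. Equivalently, its noisy value on $q'$ is at least as large at the second index as at the first. A track inherits the inversions of its parent.

Put $s=\lceil w/2\rceil$ and $B=\lceil(m/2)^{1/s}\rceil$, so that $2B\ge L$.

**Lemma 4 (Forced Inversions).** *Let $w\le k$ and $0<\gamma\le r$. However the tracks choose their parents and samples, there is an event $A$ with*
$$\Pr[A]\ge\Big(\frac{\gamma\,3^{-n}}{2er}\Big)^n$$
*on which $|\eta_i|<\gamma$ for all $i\le n$, and every track with the correct output after step $n$ has at least $B$ inversions.*

*Proof.* Before each step, an adversary names an interval that depends on the past. Let $A$ be the event that every sample falls in its interval.

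The samples so far cut $(0,\gamma)$ into gaps. To *insert at rank $i$*, the adversary names the middle third of the $i$-th gap from the top. The only other interval it uses is $(-\gamma,0)$. Every named interval has length at least $\gamma3^{-n}$, and the density on it is at least $1/(2er)$. This gives the bound on $\Pr[A]$.

*The stack.* The adversary keeps a stack of $d$ pairs, initially empty. To *push at depth $i\le d+1$*, it inserts the next two samples at rank $i$, discards stack entries $i,\dots,d$, and makes the new pair entry $i$. The second members of the stacked pairs are then always the $d$ largest samples, in order.

Let $V_i$ be the set of current tracks that invert the first $i$ stacked pairs, so that $V_0\supseteq\dots\supseteq V_d$. The adversary also keeps integers $z_0<\dots<z_d$, starting from $z_0=0$. They satisfy the invariant that every track in $V_i$ has at least $z_i$ inversions.

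*The strategy.* While $V_d\ne\emptyset$ and $z_d<B$, the adversary does the following.

1. If $V_{i-1}=V_i$ for some $1\le i\le d$, it takes the least such $i$, sets $z_{i-1}:=z_i$, and pushes at depth $i$.
2. Otherwise it pushes at depth $i=d+1$. Here $V_0\supsetneq\dots\supsetneq V_d\ne\emptyset$, so $d+1\le w$.

In both cases it then sets $z_i:=z_{i-1}+1$. The invariant is preserved. For $j<i$, a track in the new $V_j$ descends from the old $V_j$. A track in the new $V_i$ descends from the old $V_{i-1}$ and has one more inversion.

*The loop ends within $m$ pushes.* Let $Z=(z_1,z_3,\dots)$ list the counters with odd index at most $d$. Since $d\le w$, its length is at most $s$. Order such lists lexicographically, with a proper prefix counted as smaller.

Case 1 strictly increases $Z$: it raises $z_i$ if $i$ is odd and $z_{i-1}$ if $i$ is even, and it leaves earlier entries unchanged. Case 2 extends $Z$ if $i$ is odd and leaves it unchanged if $i$ is even. This last possibility cannot occur at the first push or at two consecutive pushes.

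If the loop condition still held after $m$ pushes, $Z$ would have taken at least $m/2$ distinct values. Each is a nonempty subset of $\{1,\dots,B-1\}$ of size at most $s$. There are at most $(B-1)^s<m/2$ such subsets, a contradiction.

*Finishing.* After the loop, the adversary inserts $k-d$ samples at rank $d+1$ and puts all remaining samples in $(-\gamma,0)$. This is possible because $d\le w\le k$ and $2m+k\le n$. The output contains the second member of every stacked pair and the first member of none. A track with this output must invert all stacked pairs, so it descends from $V_d$. Either $V_d$ is empty or $z_d\ge B$, and the lemma follows. ∎

**Standard certificates.** On $A$, each inverted pair satisfies
$$|y_{2u}-\eta_{2u}|+|y_{2u-1}-\eta_{2u-1}|\ge2-2\gamma.$$
All charges and decoding terms are nonnegative, so $K\ge B(2-2\gamma)/r$ on an event of positive probability. Letting $\gamma\to0$ shows that any certified $\epsilon$ is at least $2B/r\ge L/r$.

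**Arbitrary certificates.** Take $\gamma=r$, so that the lower bound on $\Pr[A]$ depends only on $n$. Let $F$ be the set of histories with at least $B$ inversions. A run on $q'$ inverts the pairs independently, each with probability $\kappa=\frac12(1+1/r)e^{-2/r}$. Hence $\Pr[H'_t\in F]\le2^m\kappa^B$.

If $K\le\epsilon$ almost surely, then almost surely on $A$,
$$e^{-\epsilon}\le\liminf_t\sum_je^{-v_j(t)}\,\mathbf 1\{H^j_t\in F\}.$$
Fatou's lemma and Lemma 2 give $e^{-\epsilon}\Pr[A]\le w2^m\kappa^B$. Therefore
$$\epsilon\ge2B/r-B\ln(1+1/r)-C_n,$$
where $C_n$ does not depend on $r$. The right side is $(2B-o(1))/r$ as $r\to0$. ∎

## Appendix B. Proof of Theorem 4(c)

Put $s=\lceil k/2\rceil$ and $B=\lceil n^{1/s}\rceil$.

**Levels.** We keep levels $0,\dots,k$, where level $i$ has paid for at least the $i$ best indices. Suppose the new index has rank $j$. Levels $i<j$ continue and reuse the sample. Each level $i\ge j$ continues from the old level $i-1$ and pays.

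To use only $k$ tracks, we maintain a *tie*: a position $\rho\in\{1,\dots,k\}$ such that levels $\rho-1$ and $\rho$ are the same track. Initially $\rho=k$. The update affects the tie as follows.

- If $j>\rho$, the tie stays at $\rho$.
- If $j\le\rho<k$, it moves to $\rho+1$.
- If $j\le\rho=k$, it is lost. In the same step we then *merge* at a position $\rho$ chosen below: the new level $\rho-1$ is dropped and identified with the new level $\rho$.

A merge preserves the property required of each level.

**Tokens.** We count surplus payments with tokens on positions $0,\dots,k$. Initially there are none. When an index of rank $j\le k$ arrives, the tokens on positions at least $j$ move one place right, and those that pass position $k$ disappear. A merge at $\rho$ moves the tokens on $\rho$ to $\rho-1$ and creates one new token there.

Let $P_i$ be the number of payments made by level $i$, and let $N_i$ be the number of tokens on positions $0,\dots,i$. We claim that
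$$P_i\le i+N_i.$$
An arrival replaces $(P_i,N_i)$ by $(P_{i-1}+1,N_{i-1})$ for $i\ge j$. A merge replaces $(P_{\rho-1},N_{\rho-1})$ by $(P_\rho,N_\rho+1)$ and decreases no other $N_i$. Both operations preserve the claim.

**Where to merge.** For $0\le g<s$, let block $g$ consist of positions $2g$ and $2g+1$. We merge at $\rho=2g+1$, where $g$ is the last block with fewer than $B$ tokens. If there is no such block, we take $g=0$. Two facts follow.

1. No token moves to an earlier block.
2. A token to the right of the tie stays to its right. Since the tie must reach $k$ before it is lost, such a token disappears before the next merge.

Let $M_g$ count the merges in blocks $0,\dots,g$. For $g<s-1$, each of these merges finds at least $B$ tokens in block $g+1$. By fact 1, those tokens were created in blocks $0,\dots,g+1$. By fact 2, different merges find different tokens. Thus $BM_g\le M_{g+1}$, and
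$$M_0\le n/B^{s-1}\le B.$$

Now let $g\ge1$. After a merge in block $g$, that block holds at most $B$ tokens, and all tokens beyond it disappear before the next merge. So at most $B+1$ tokens created in block $g$ exist at any time. Altogether,
$$P_k\le k+s(B+1)=O(k\,n^{1/s}).$$

**Decoding.** A level that reuses the sample stays in its track, and the paying levels are placed in the remaining tracks. Each track therefore needs the label "keep" and the $k$ labels "continue from track $i$ and pay". The shift is constant for each label.

During the first $n$ steps, the decoder gives probability $n/(n+1)$ to "keep" and $1/(k(n+1))$ to each other label. At step $n+1$, whose sample is ignored, a fixed track $J$ copies level $k$, with the uniform decoder on parents. From then on it extends itself at no cost.

By $(\star)$, track $J$ has the correct output. The "keep" steps in its ancestry cost at most $n\ln(1+1/n)\le1$ in total. Hence
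$$K\le P_k\Big(\frac2r+\ln\big(k(n+1)\big)\Big)+1+\ln k=O\big(k\,n^{1/s}(1/r+\log n)\big).\qquad∎$$
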